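# Urnings with released results: Exact rating distributions under unknown adaptive matchmaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Urnings rating system has a known limiting distribution, a product of binomials conditioned on their sum, if opponents are chosen from the current ratings with known probabilities. Working under the Bradley-Terry-Luce model, we remove the need to know these probabilities. After each game the system releases either the real result or its reverse. Opponents may be chosen by any unknown rule, with unlimited memory, that sees only the released results. For constant parameters, the urnings then have exactly the conditional binomial distribution, independently of all released results, from a random time $T$ onwards. This time is finite whenever the pairs that keep meeting connect all players. It can be identified without knowing the parameters or the rule, although at a cost exponential in the number of players. With $N$ players, urn size $n$, a bounded range of skills, and selection probabilities at least a fixed fraction of uniform, $T=O(nN\log^2(nN))$ with high probability. We also bound the error under changing parameters, prove an impossibility result for rules that see the real results, and give a variant for unknown rules that see only the current urnings.

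**Keywords:** adaptive matchmaking, paired comparisons, rating system, strong stationary time, tracking

## 1 | INTRODUCTION

Rating systems usually help to select the data from which they learn. A game server pairs players of similar strength, a learning platform picks exercises that suit a learner, and a review site recommends products. A common model for all three is that of Bradley and Terry (1952):

$$p(i,j)=\Pr(i\text{ beats }j)=\frac{\rho_i}{\rho_i+\rho_j},\qquad \rho_i=e^{\theta_i}. \tag{1}$$

Feedback between ratings and selection distorts the ratings. Inflation of Elo ratings was documented by Hofman et al. (2020), and Nozawa (2026) determined its order in a model of batch matching.

The Urnings system of Bolsinova et al. (2022) corrects this distortion. Each player has an urn of $n$ balls, and the rating, or urning, is the number of green ones. Their main result (Theorem 4 there) states that, if the chain is irreducible, the urnings converge to a product of binomial distributions conditioned on their sum. Three restrictions remain. First, the selection probabilities enter a Metropolis-Hastings step, so they must be known. The authors regard this as unavoidable. Second, selection may depend only on the current urnings. Third, the conclusion is a limit, which says nothing about a finite or data-dependent time. They leave a test for convergence as an open problem.

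Related work relaxes these restrictions only in part. Bolsinova et al. (2025) counter inflation with two parallel Elo chains, which they evaluate by simulation. Olesker-Taylor and Zanetti (2024) and Zanetti (2026) give finite-time bounds for Elo when selection does not react to results. Fotakis et al. (2022) use paired comparisons to sample a player with probability exactly proportional to $\rho_i$, when pairs come from a fixed distribution. For general adaptive experiments, the exact tests of Nair and Janson (2023) use the selection rule. Confidence sequences (Howard et al., 2021) and the reusable holdout (Dwork et al., 2015) tolerate unknown adaptivity, but give error bounds rather than exact distributions.

We remove all three restrictions by changing what the matchmaker is shown. When a green ball passes from loser to winner, the system releases the reverse of the real result. Otherwise it releases the real result. In equilibrium the released results have the same law as real ones, so the matchmaker loses no information. Yet they are independent of the current urnings, so it cannot bias them. This is an analogue of the output theorem for queues (Burke, 1956; Kelly, 1979). Our main result, Theorem 2, shows that for constant parameters the same independence is reached exactly from any start, under a connectivity condition only.

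Section 2 derives the algorithm and states its properties. Section 3 gives examples and consequences, and Section 4 discusses limitations. The proofs are in the appendix.

## 2 | METHODS

Throughout, $N\ge2$, $n\ge2$ and $1\le r_+\le nN-1$. The urnings take values in $S=\{r\in\{0,\dots,n\}^N:\sum_k r_k=r_+\}$. The limiting distribution found by Bolsinova et al. (2022) is

$$\mu(r)=\mu_\theta(r)=\frac1Z\prod_{k=1}^N\binom n{r_k}\rho_k^{r_k}. \tag{2}$$

We write $\mu(f)=\sum_r\mu(r)f(r)$ and $\operatorname{Ent}_\mu(f)=\mu(f\log f)-\mu(f)\log\mu(f)$. The parameters are constant except in Theorem 5.

A *result* is an ordered pair $x=(i,j)$, read as "$i$ beats $j$". Its reverse is $\bar x=(j,i)$ and its *pair* is $e(x)=\{i,j\}$. Given the past and the selected pair, the real result follows Equation 1.

### 2.1 | Derivation of the algorithm

Game $t$ is processed as follows.

> 1. The matchmaker selects a pair, and the real result $X_t$ is observed.
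> 2. One ball is drawn uniformly from each of the two urns.
> 3. If the winner's ball is red and the loser's is green, the two balls are exchanged and $Y_t=\bar X_t$ is released.
> 4. Otherwise the balls are put back and $Y_t=X_t$ is released.

The urnings after game $t$ are $R_t$, and the *record* is $W_t=(Y_1,\dots,Y_t)$. The update takes constant time and uses no selection probabilities. The exchange is the standard heat-bath move for conditioned Bernoulli variables. The new ingredient is the release.

#### 2.1.1 | A single game

Let $u_i$ be the $i$th unit vector. After the result $x=(i,j)$, the urnings move from $r$ to $r^x$ with probability $a_x(r)$, where

$$r^x=r+u_i-u_j,\qquad a_x(r)=\frac{(n-r_i)\,r_j}{n^2}. \tag{3}$$

Note that $a_x(r)>0$ exactly when $r^x\in S$. Terms with $r^x\notin S$ are read as zero. Since

$$\frac{\mu(r^x)}{\mu(r)}=\frac{(n-r_i)\,r_j\,\rho_i}{(r_i+1)(n-r_j+1)\,\rho_j},$$

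we have the balance relation

$$\mu(r)\,p(x)\,a_x(r)=\mu(r^x)\,p(\bar x)\,a_{\bar x}(r^x). \tag{4}$$

For each result $y$, define a stochastic matrix $K_y$, which does not involve $\theta$, by

$$K_yf(r)=a_y(r)f(r^y)+(1-a_y(r))f(r). \tag{5}$$

**Lemma 1.** *If the urnings have distribution $\mu(r)f(r)$ before a game of the pair $e$, then the new urnings $R'$ and the released result $Y$ satisfy*

$$\Pr(R'=r,\,Y=y)=\mu(r)\,p(y)\,K_yf(r)\qquad\text{for } e(y)=e. \tag{6}$$

For $f\equiv1$, this says that $Y$ is distributed as a real result and is independent of $R'\sim\mu$.

#### 2.1.2 | Tournament with $N$ players

Until Section 2.3, a *matchmaker* is any family of distributions $q(\cdot\mid w)$ on pairs, indexed by finite records $w$. Given the whole past, the pair for game $t$ is drawn from $q(\cdot\mid W_{t-1})$. The rule may be deterministic and may change with time. It may, for example, use any rating computed from the released results. Private randomisation is covered by conditioning on it.

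If the same matchmaker were shown the real results, it would observe $w=(y_1,\dots,y_t)$ with probability

$$Q(w)=\prod_{s=1}^t q\big(e(y_s)\mid y_1,\dots,y_{s-1}\big)\,p(y_s). \tag{7}$$

We also write $Q$ for the corresponding law of infinite records.

**Theorem 1.** *Fix any matchmaker. If $R_0\sim\mu$, then the record has law $Q$, and for every stopping time $\tau$ of the record, $R_\tau$ has distribution $\mu$ given $\tau<\infty$ and $W_\tau$. If instead $R_0=r_0$, then the law of the record is at most $Q/\mu(r_0)$.*

Lemma 1 and Theorem 1 are proved in Section A.1.

A system cannot be started from the unknown $\mu$, so let $R_0=r_0$ be arbitrary. Put

$$g_0=\mathbf 1_{\{r_0\}},\qquad g_t=K_{Y_t}g_{t-1},\qquad m_t=\min_{r\in S}g_t(r).$$

Then $0=m_0\le m_1\le\cdots$, because each $K_y$ averages. After game $t$, unless it has already done so, the system privately issues a *certificate* with probability

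$$\frac{m_t-m_{t-1}}{g_t(R_t)-m_{t-1}}\qquad(0/0=0). \tag{8}$$

Let $T\le\infty$ be the time at which it does. Neither $\theta$ nor $q$ is needed to determine $T$. The construction adapts the fastest strong stationary time of Aldous and Diaconis (1987), and its use of the reversed chain is related to Fill (1998). Those constructions use the transition probabilities, which are unknown here.

**Theorem 2 (main theorem).** *For every constant $\theta$, every start $r_0$ and every matchmaker that sees only the record, the following hold.*

*(a) On the event $\{T\le t\}$, the distribution of $R_t$ given $W_t$ and $T$ is exactly $\mu$. The same holds at any finite random time $\tau\ge T$ for which $\{\tau=t\}$ is determined by $W_t$ and $T$.*

*(b) $T<\infty$ almost surely on the event that the pairs selected infinitely often form a connected graph on the players.*

*(c) No certificate is faster. If $T'$ is a random time such that $R_t$ has distribution $\mu$ given $\{W_t=w,\,T'\le t\}$ for all $t$ and $w$, then $\Pr(T'\le t)\le\Pr(T\le t)$ for all $t$.*

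The proof is in Section A.2. By (a), the total variation distance between the law of $(R_t,W_t)$ and the product of $\mu$ with the law of $W_t$ is at most $\Pr(T>t)$. This bound holds whether or not $T$ is ever computed.

Lemma 1, Theorem 1 and parts (a) and (c) use only Equation 4. They therefore also cover the update that Bolsinova et al. (2022) give for random matchmaking. That update replaces $n^2$ in Equation 3 by $\max\{v(r),v(r^x)\}$, where $v(r)=r_i(n-r_j)+r_j(n-r_i)$.

### 2.2 | Convergence of the urnings

A rate requires a quantitative form of connectivity. For a pair $e=e(x)$, let

$$\mathcal E_e(h)=\sum_r\mu(r)\,p(x)\,a_x(r)\,\big(h(r^x)-h(r)\big)^2. \tag{9}$$

By Equation 4, $x$ and $\bar x$ give the same value. We call a matchmaker *$\alpha$-connected*, for $0<\alpha\le1$, if

$$\alpha\operatorname{Ent}_\mu(h^2)\le\sum_e q(e\mid w)\,\mathcal E_e(h)\qquad\text{for all } w \text{ and all } h:S\to\mathbb R. \tag{10}$$

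For each $w$, this is the log-Sobolev inequality of the non-adaptive chain that uses $q(\cdot\mid w)$ forever. It places no limit on how quickly the probabilities react to the record.

**Theorem 3.** *Let $L=\log(1/\min_r\mu(r))$ and $\beta=3\alpha/4$. For every $\alpha$-connected matchmaker and every start,*

$$\Pr(T>2t)\le16L^2(1+\beta)^{-t}. \tag{11}$$

The next theorem makes the constants explicit.

**Theorem 4.** *Suppose that for each record $w$, every two players can be joined by a simple path $\gamma_{ij}$ of pairs so that:*

- *the sum of $|\theta_k-\theta_l|$ over the pairs $\{k,l\}$ of each path is at most $\Delta$;*
- *$\sum_{i<j:\,e\in\gamma_{ij}}|\gamma_{ij}|\le C\,q(e\mid w)$ for each pair $e$, where $|\gamma_{ij}|$ is the length of the path.*

*Then $L\le nN(1+\Delta)$, and Equation 10 holds with*

$$\frac1\alpha=16\,e^{5\Delta}\,\big(2+\Delta+\log(nN)\big)\,\frac{nC}{N}. \tag{12}$$

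Now let the parameters change. Let $\theta^{(t)}$ be the vector in force at game $t$, and set $\theta^{(0)}=\theta^{(1)}$. It may be any function of $W_{t-1}$, which allows interventions based on the record. Write $\mu_t=\mu_{\theta^{(t)}}$, let $\bar r_t$ be the mean vector of $\mu_t$, and define

$$H_t=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(R_t\mid W_t)\,\big\|\,\mu_t\big),\qquad d_t^2=\mathbb E\|\theta^{(t)}-\theta^{(t-1)}\|_2^2 .$$

**Theorem 5.** *Suppose that Equation 10 holds at every game for the parameters then in force, and let $\beta=3\alpha/4$. Then*

$$\sqrt{H_t}\le(1-\beta)^{t/2}\sqrt{H_0}+\frac{\sqrt n}2\sum_{s=1}^t(1-\beta)^{(t-s+1)/2}\,d_s, \tag{13}$$

$$\frac1N\,\mathbb E\Big\|\frac{R_t-\bar r_t}{n}\Big\|_2^2\le\frac{\log2}{n}+\frac{2H_t}{nN}. \tag{14}$$

In particular, if $d_s\le d$ for all $s$, then $\limsup_t H_t\le nd^2/\beta^2$. Theorems 3 to 5 are proved in Sections A.3 to A.5.

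### 2.3 | What the matchmaker may see

Some restriction on the matchmaker is necessary. A *finite rating system* consists of a finite state space, a stochastic update matrix $G_x$ for each result $x$, and a rating that is a function of the state. None of these depends on $\theta$. Parts of the state may be hidden.

**Theorem 6.** *Let $N\ge3$, and take a finite rating system that is irreducible and aperiodic under uniformly random matchmaking. Consider the matchmakers that see all past real results and always give each pair at least half its uniform probability. If, for every $\theta$, the rating has the same limiting distribution $\xi_\theta$ under all of them, then $\xi_\theta$ does not depend on $\theta$.*

Finally, we return to the original setting, in which a pair is drawn from $p_X(\cdot\mid R)$ and $R$ is the vector of current urnings. Here too $p_X$ need not be known. Give one hidden token each to at least one and at most $N-1$ players, and process each game in two steps.

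> 1. Play the selected game. If the loser has a token and the winner has none, pass it to the winner.
> 2. Draw an ordered pair $x=(k,l)$ of distinct players uniformly. If $k$ has a token and $l$ has none, then with probability $a_x(R)$ replace $R$ by $R^x$ and pass the token to $l$.

The idea of separating the state that selects from the state that learns is that of the parallel chains of Bolsinova et al. (2025).

**Theorem 7.** *For every $p_X$, the chain of urnings and tokens has an invariant distribution under which the urnings have distribution $\mu$. If, for each $r$, the pairs with $p_X(e\mid r)>0$ connect all players, then the chain is ergodic, and the urnings converge in distribution to $\mu$ from every start.*

The proofs are in Sections A.6 and A.7.

## 3 | RESULTS

### 3.1 | Two players

Take $N=n=r_+=2$ and $p=p(1,2)$, and list the states by the urning $0,1,2$ of player 1. Then $\mu\propto\big((1-p)^2,\,4p(1-p),\,p^2\big)$. An observer who stops after a real win by player 1 never finds the urning 0, even in equilibrium. By Theorem 1, an observer who stops after a released win finds exactly $\mu$.

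Now start from the urning 1, and consider the record "1 beats 2, then 2 beats 1". We get $g_1=(1,\tfrac34,0)$ and $g_2=(1,\tfrac{13}{16},\tfrac34)$. The joint probabilities of this record and the three states are

$$\tfrac14(1-p)^2,\qquad\tfrac{13}{16}p(1-p),\qquad\tfrac3{16}p^2 .$$

Equation 8 issues the certificate with probabilities $\tfrac34,\tfrac{12}{13},1$. The products are $\tfrac3{16}\big((1-p)^2,4p(1-p),p^2\big)$, which is proportional to $\mu$ for every $p$.

### 3.2 | Large tournaments

Suppose that the skills have range at most $\Delta$, and that each pair always has at least $\kappa$ times its uniform probability. Paths of length one give $C=N^2/(2\kappa)$ in Theorem 4. By Theorem 3, with probability at least $1-\varepsilon$,

$$T\le c_\Delta\,\kappa^{-1}\,nN\,\log(nN)\,\log(nN/\varepsilon),$$

where $c_\Delta$ depends only on $\Delta$.

For fixed $\kappa$ and $\Delta$, this is sharp up to the logarithms. Let $n$ and $N$ be even, and start with every urn half green. A state with half the urns full and half empty cannot be reached in fewer than $nN/4$ games, so $T\ge nN/4$.

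### 3.3 | Inference after selection

Under $\mu$, given all urnings except those of players $i$ and $j$, the sum $s$ of these two is known. The urning of player $i$ then equals $k$ with probability proportional to

$$\binom nk\binom n{s-k}e^{(\theta_i-\theta_j)k}.$$

Fisher's exact test and its confidence interval therefore apply to $\theta_i-\theta_j$. By Theorem 2 they keep their level after $T$, even when the two players and the time of the test are chosen by inspecting the record. At a fixed time $t$ with no certificate computed, the error probability rises by at most $\Pr(T>t)$.

## 4 | DISCUSSION

The distribution in Equation 2 can be obtained without knowing the matchmaker. If the matchmaker works from released results, it may also have unlimited memory, and the distribution is reached exactly in finite time. The data are not split: each game both updates the urns and supplies one result to the matchmaker.

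There are three limitations. First, Theorems 1 to 5 require that selection use neither the real results nor the urnings themselves. They suit platforms that control selection, but not players who choose opponents after seeing their own results. Theorem 6 shows that the restriction on real results cannot be dropped. If the urnings are disclosed once, the theorems apply afresh from the disclosed state.

Second, exactness needs constant parameters. Under change we have only the bounds of Theorem 5.

Third, computing $T$ takes order $|S|$ operations per game. Large systems must therefore rely on Equation 11, whose constants we have not optimised. Whether an equally fast certificate can be computed in polynomial time remains open.

## A | THEOREM PROOFS

### A.1 | Proof of Lemma 1 and Theorem 1

The outcome $(R',Y)=(r,y)$ arises in two ways: from state $r$ and real result $y$ without an exchange, or from state $r^y$ and real result $\bar y$ with one. Its probability is

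$$\mu(r)f(r)\,p(y)\,(1-a_y(r))+\mu(r^y)f(r^y)\,p(\bar y)\,a_{\bar y}(r^y).$$

Equation 4 turns this into Equation 6. By linearity, the lemma also applies to sub-probability distributions. Summing over $r$ and $y$, and using linearity again, gives

$$\sum_{y:\,e(y)=e}p(y)\,\mu(K_yf)=\mu(f)\qquad\text{for all } f. \tag{15}$$

Let $R_0$ have distribution $\mu(r)f_0(r)$. Given the record, the next pair is independent of the urnings. Induction with Lemma 1 therefore gives, for $w=(y_1,\dots,y_t)$,

$$\Pr(R_t=r,\,W_t=w)=\mu(r)\,Q(w)\,K_{y_t}\cdots K_{y_1}f_0(r). \tag{16}$$

If $f_0\equiv1$, the right side is $\mu(r)Q(w)$. Since $\{\tau=t\}$ is determined by $W_t$, the first claim follows. If $f_0=g_0/\mu(r_0)$, the last factor is at most $1/\mu(r_0)$. This proves the second claim for events that depend on finitely many games, and the monotone class theorem extends it to all events. ∎

### A.2 | Proof of Theorem 2

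Below, $g_s$ and $m_s$ are evaluated along the record $w$.

*Part (a).* We claim that

$$\Pr(R_t=r,\,W_t=w,\,T>t)=\mu(r)\,Q(w)\,\frac{g_t(r)-m_t}{\mu(r_0)}. \tag{17}$$

This holds for $t=0$. Suppose it holds for $t-1$. Since $K_y$ fixes constants, Lemma 1 gives

$$\Pr(R_t=r,\,W_t=w,\,T\ge t)=\mu(r)\,Q(w)\,\frac{g_t(r)-m_{t-1}}{\mu(r_0)}.$$

Multiplying by the probability in Equation 8 gives the case $s=t$ of

$$\Pr(R_t=r,\,W_t=w,\,T=s)=\mu(r)\,Q(w)\,\frac{m_s-m_{s-1}}{\mu(r_0)},\qquad s\le t, \tag{18}$$

and subtracting gives Equation 17. Lemma 1 with constant $f$ extends Equation 18 to all $t>s$. Its right side depends on $r$ only through $\mu(r)$. This proves (a) at fixed times, and the statement for $\tau$ follows by restricting to each event $\{\tau=t\}$.

*Part (c).* Summing Equation 18 gives $\Pr(T\le t)=\mathbb E_Q[m_t]/\mu(r_0)$. By Equation 16, for every $r$,

$$\mu(r)\Pr(W_t=w,\,T'\le t)\le\mu(r)\,Q(w)\,g_t(r)/\mu(r_0).$$

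Divide by $\mu(r)$, minimise over $r$ and sum over $w$.

*Part (b).* Write

$$V_yh(r)=K_y(h^2)(r)-(K_yh(r))^2=a_y(r)(1-a_y(r))\big(h(r^y)-h(r)\big)^2 .$$

For $e=e(x)$, pair the term $(x,r)$ with the term $(\bar x,r^x)$ and use Equation 4:

$$\sum_{y:\,e(y)=e}p(y)\,\mu(V_yh)=\sum_r\mu(r)p(x)a_x(r)\big[2-a_x(r)-a_{\bar x}(r^x)\big]\big(h(r^x)-h(r)\big)^2 .$$

With $k=n-r_i$ and $l=r_j$, both in $[1,n]$,

$$a_x(r)+a_{\bar x}(r^x)=\frac{kl+(n+1-k)(n+1-l)}{n^2}\le\frac{n^2+1}{n^2}\le\frac54,$$

because a bilinear function is largest at a corner. Hence

$$\sum_{y:\,e(y)=e}p(y)\,\mu(V_yh)\ge\tfrac34\,\mathcal E_e(h). \tag{19}$$

We now argue under $Q$, in the manner of the consensus theorems of Touri and Nedić (2014). We have $0\le g_t\le1$. By Jensen's inequality and Equation 15, $\mu(g_t^k)$ is a supermartingale for each integer $k\ge1$, so it converges almost surely. For $k=2$, Equation 19 bounds the expected decrements from below and gives

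$$\mathbb E_Q\sum_t\mathcal E_{e(Y_t)}(g_{t-1})\le\tfrac43 .$$

Let $\delta_t$ be the largest value of $|g_{t-1}(r^y)-g_{t-1}(r)|$ with $e(y)=e(Y_t)$ and $r,r^y\in S$. The weights in Equation 9 are positive and finite in number, so $\delta_t\to0$ almost surely. Also $\max_r|g_t(r)-g_{t-1}(r)|\le\delta_t$.

All limit points of $(g_t)$ have the same moments under $\mu$, and hence the same finite set of values. So there are only finitely many limit points. A bounded sequence with vanishing increments and finitely many limit points converges.

The limit is unchanged by moving a green ball across any pair that is selected infinitely often. If these pairs connect the players, then such moves connect $S$, because transpositions along a connected graph generate all permutations of the balls. Thus, on the event $B$ in (b), the decreasing limit $o=\lim_t(\max g_t-m_t)$ is zero $Q$-almost surely.

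Let $W$ be the infinite record, and let $A$ depend on finitely many games. Equation 17 and bounded convergence give

$$\Pr(T=\infty,\,W\in A)\le\mathbb E_Q[o\,\mathbf 1_A]/\mu(r_0).$$

By the monotone class theorem this holds for all events $A$. Taking $A=B$ proves (b). ∎

### A.3 | Proof of Theorem 3

Fix a record $w$ and put $\omega(y)=q(e(y)\mid w)\,p(y)$. Equations 10 and 19 give

$$\sum_y\omega(y)\,\mu(V_yh)\ge\beta\operatorname{Ent}_\mu(h^2). \tag{20}$$

We adapt the discrete-time hypercontractivity argument of Miclo (1997) to operators that preserve $\mu$ only on average. Norms are in $L^s(\mu)$.

*Step 1.* If $g\ge0$, $s>1$ and $s'-1=(1+\beta)(s-1)$, then

$$\sum_y\omega(y)\,\|K_yg\|_{s'}\le\|g\|_s. \tag{21}$$

To prove this, normalise so that $\|g\|_{s'}=1$. Put $h=g^{s'/2}$, $J=\operatorname{Ent}_\mu(h^2)$ and $c=\min(s'-1,1)$. Pointwise,

$$(K_yg)^{s'}\le K_y(h^2)-c\,V_yh .$$

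For $s'\ge2$ this is Jensen's inequality $(K_yg)^{s'/2}\le K_yh$. For $s'<2$, Hölder's inequality and the arithmetic-geometric mean inequality give

$$(K_yg)^{s'}\le\big((K_yh)^2\big)^{s'-1}\big(K_y(h^2)\big)^{2-s'}\le(s'-1)(K_yh)^2+(2-s')K_y(h^2),$$

which is the same bound. Equations 15 and 20 now yield $\sum_y\omega(y)\|K_yg\|_{s'}^{s'}\le1-c\beta J$. By concavity, the left side of Equation 21 is at most $\exp(-c\beta J/s')$.

On the other hand, Jensen's inequality under the probability measure $g^{s'}\mu$ gives $\mu(g^s)\ge\exp(-(s'-s)J/s')$. Therefore

$$\|g\|_s\ge\exp\Big(-\frac{s'-s}{s}\cdot\frac J{s'}\Big).$$

Since $(s'-s)/s=\beta(s-1)/s\le c\beta$, Equation 21 follows.

*Step 2.* For $g\ge0$ and $s\ge1$ we have $\max g\le e^{L/s}\|g\|_s$. The case $s=1$ implies $\|g\|_s\le e^{L(s-1)/s}\mu(g)$.

Put $z=(1+\beta)^{-t/2}$. Apply Equation 21 conditionally at $t$ successive games, which raises the exponent from $1+z$ to $1+1/z$. For any $g\ge0$ determined by $W_k$, we obtain

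$$\mathbb E_Q\big[\max K_{Y_{k+t}}\cdots K_{Y_{k+1}}g\,\big|\,W_k\big]\le(1+\epsilon)\,\mu(g),\qquad\epsilon=e^{2Lz}-1. \tag{22}$$

*Step 3.* Let $f_t=g_t/\mu(r_0)$ and $F=\max f_t$. Equation 15 gives $\mathbb E_Q\,\mu(f_t)=1$, and Equation 22 with $k=0$ gives $\mathbb E_QF\le1+\epsilon$. Equation 22 with $k=t$ and $g=F-f_t$ gives

$$\mathbb E_Q[F-\min f_{2t}]\le(1+\epsilon)(\mathbb E_QF-1).$$

Hence

$$\Pr(T\le2t)=\mathbb E_Q\min f_{2t}\ge1-\epsilon\,(\mathbb E_QF-1)\ge1-\epsilon^2 .$$

If $2Lz\le1$, then $\epsilon\le4Lz$, which gives Equation 11. Otherwise Equation 11 is trivial. ∎

### A.4 | Proof of Theorem 4

Label the $M=nN$ positions in the urns, and give each position $b$ the weight $\rho_b$ of its owner. Write $\rho^A=\prod_{b\in A}\rho_b$. Let $\nu(\eta)=\rho^\eta/Z$ be a distribution on sets $\eta$ of $k=r_+$ green positions. The urn counts then have distribution $\mu$, and we regard $h$ as a function of $\eta$.

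The range of $\theta$ is at most $\Delta$. So $\nu(\eta)\ge2^{-M}e^{-M\Delta}$, which gives the bound on $L$.

Let $\eta^{bc}$ be $\eta$ with the colours at $b$ and $c$ exchanged, and put

$$D_{bc}=\sum_\eta\nu(\eta)\big(h(\eta^{bc})-h(\eta)\big)^2 .$$

This is zero if $b$ and $c$ lie in the same urn. If they lie in urns $i\ne j$, then conditioning on the counts shows that it equals

$$D_{\{i,j\}}:=\frac{\mathcal E_{\{i,j\}}(h)}{p(i,j)\,p(j,i)}\le4e^\Delta\,\mathcal E_{\{i,j\}}(h).$$

Exchanging the colours and inverting the weights changes neither $D_{bc}$ nor the entropy. We may therefore assume $k\le M/2$.

We use two published facts.

1. The generating polynomial of $\nu$ is an elementary symmetric polynomial in rescaled variables. So $\nu$ is strongly Rayleigh (Borcea et al., 2009), and hence strongly log-concave. Let $A$ be $\eta\sim\nu$ with one uniformly chosen element deleted. Lemma 11 of Cryan et al. (2021) states that $\operatorname{Ent}(\mathbb E[f\mid A])\le(1-1/k)\operatorname{Ent}_\nu(f)$ for $f\ge0$. Equivalently, $\operatorname{Ent}_\nu(f)\le k\,\mathbb E\operatorname{Ent}(f\mid A)$. For $k=1$ this is trivial.

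2. For a finite distribution with smallest mass $\pi_*$, Theorem A.1 of Diaconis and Saloff-Coste (1996) gives $\operatorname{Ent}(h^2)\le\frac{\log(1/\pi_*-1)}{1-2\pi_*}\operatorname{Var}(h)$. The constant, read as 2 when $\pi_*=1/2$, is at most $2+\log(1/\pi_*)$.

Let $Z_A=\sum_{b\notin A}\rho_b$. The set $A$ has probability $\rho^AZ_A/(kZ)$. Given $A$, the deleted element is $b$ with probability $\rho_b/Z_A\ge e^{-\Delta}/M$. With $\Lambda=2+\Delta+\log M$, the two facts give

$$\operatorname{Ent}_\mu(h^2)\le\Lambda\sum_A\frac{\rho^A}Z\sum_{\substack{b<c\\ b,c\notin A}}\frac{\rho_b\rho_c}{Z_A}\big(h(A\cup\{b\})-h(A\cup\{c\})\big)^2 .$$

Since $Z_A\ge\frac M2\min_b\rho_b$, we have $\rho_b\rho_c/Z_A\le(\rho_b+\rho_c)e^\Delta/M$. Thus

$$\operatorname{Ent}_\mu(h^2)\le\frac{\Lambda e^\Delta}M\sum_{b<c}D_{bc}=\frac{\Lambda e^\Delta n}N\sum_{i<j}D_{\{i,j\}}. \tag{23}$$

We finish with a path comparison as in Diaconis and Saloff-Coste (1993). Choose positions $b_0,\dots,b_\ell$ in the successive urns of $\gamma_{ij}$. The exchange of $b_0$ and $b_\ell$ is a product of $2\ell-1$ neighbouring exchanges, running along the path and back. Each pair is used at most twice.

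At every stage, each interior colour is either in place or shifted one step towards $b_0$. These shifts together change $\log\nu$ by at most $\Delta$, and so does the displacement of each of the two end colours. Each stage is a bijective image of $\eta$. The Cauchy-Schwarz inequality therefore gives

$$D_{\{i,j\}}\le4e^{3\Delta}\,|\gamma_{ij}|\sum_{e\in\gamma_{ij}}D_e .$$

Summing over $i<j$ yields $\sum_{i<j}D_{\{i,j\}}\le16e^{4\Delta}C\sum_eq(e\mid w)\,\mathcal E_e(h)$. With Equation 23 this proves Equation 12. ∎

### A.5 | Proof of Theorem 5

*One game.* Condition on $W_{t-1}$, write $\mu=\mu_t$, and let $R_{t-1}$ have conditional distribution $\mu(r)f(r)$. By Lemma 1, the expected divergence after the game is $\sum_y\omega(y)\operatorname{Ent}_\mu(K_yf)$. By Jensen's inequality and Equation 15, this is at most $\sum_y\omega(y)\,\mu(K_yf\log K_yf)$.

Under any distribution, $\operatorname{Ent}(f)\ge\operatorname{Var}(\sqrt f)$. Indeed, when $\mathbb Ef=1$, Jensen's inequality gives $\mathbb E[f\log f]\ge-2\log\mathbb E\sqrt f\ge1-(\mathbb E\sqrt f)^2$. Applied to the rows of $K_y$, this gives

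$$K_yf\log K_yf\le K_y(f\log f)-V_y\sqrt f .$$

By Equations 15 and 20, the expected divergence after the game is at most $(1-\beta)\operatorname{Ent}_\mu(f)$.

*One change of parameters.* The colours of distinct positions are negatively correlated under $\nu$, as it is strongly Rayleigh. So, for every $\theta$, the covariance matrix of $R\sim\mu_\theta$ has diagonal entries at most $n/4$ and non-positive off-diagonal entries. Its rows sum to zero, so its eigenvalues are at most $n/2$. This matrix is the Hessian of $\log Z$ in $\theta$. With $\bar r$ the mean of $\mu_\theta$, Taylor's theorem gives

$$\psi(\delta):=\log\mu_\theta\big(e^{\delta\cdot(R-\bar r)}\big)\le n\|\delta\|_2^2/4. \tag{24}$$

For any distribution $\chi$ on $S$, with $I=\mathrm{KL}(\chi\|\mu_\theta)$,

$$\mathrm{KL}(\chi\|\mu_{\theta+\delta})=I-\delta\cdot\chi(R-\bar r)+\psi(\delta).$$

Apply the variational inequality $\chi(\phi)\le I+\log\mu_\theta(e^\phi)$ to $\phi=-\lambda\,\delta\cdot(R-\bar r)$, and optimise over $\lambda>0$. This bounds the middle term by $\sqrt{nI}\,\|\delta\|_2$. Hence

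$$\sqrt{\mathrm{KL}(\chi\|\mu_{\theta+\delta})}\le\sqrt I+\tfrac{\sqrt n}2\|\delta\|_2 .$$

The two steps and Minkowski's inequality give $\sqrt{H_t}\le\sqrt{1-\beta}\,\big(\sqrt{H_{t-1}}+\tfrac{\sqrt n}2d_t\big)$. Iterating proves Equation 13.

For Equation 14, put $\delta=\zeta/\sqrt n$ in Equation 24, with $\zeta$ a standard normal vector, then exponentiate and average over $\zeta$. This gives $\mu_\theta\big(e^{\|R-\bar r\|_2^2/(2n)}\big)\le2^{N/2}$. Apply the variational inequality to $\phi=\|R-\bar r\|_2^2/(2n)$ given $W_t$, and take expectations. ∎

### A.6 | Proof of Theorem 6

Let $P_e^\theta=\sum_{x:\,e(x)=e}p(x)G_x$, and let $P_\theta$ be its average over pairs. Let the row vector $\sigma_\theta$ be the stationary distribution of $P_\theta$. For a word $w$ of results, let $G_w$ be the product of its update matrices. Let the column vector $\varphi$ be the indicator of one value of the rating.

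Fix a word $w$, distinct pairs $e$ and $e'$, and $\ell\ge0$. Choose times $t_k$ whose gaps tend to infinity. Consider the matchmaker that is uniform with one exception. If the results ending at game $t_k$ spell $w$, then at the next game it moves half the probability of $e'$ to $e$.

The law of the state at time $t_k-|w|$ tends to $\sigma_\theta$. So the mean of $\varphi$ at time $t_k+1+\ell$ tends to

$$\sigma_\theta\varphi+c\,\sigma_\theta G_w(P_e^\theta-P_{e'}^\theta)P_\theta^\ell\varphi$$

for some $c>0$. By assumption, the second term vanishes.

Let $U_\theta$ be the span of all vectors $\sigma_\theta G_w$, including the empty word. It is closed, and it is invariant under each $G_x$. So it contains $\lim_t\sigma_\theta P_0^t=\sigma_0$, and hence contains $U_0$. Consequently,

$$v\,(P_e^\theta-P_{e'}^\theta)P_\theta^\ell\varphi=0\qquad\text{for all } v\in U_0 \text{ and all } \theta,e,e',\ell. \tag{25}$$

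We show by induction on $\ell$ that, for each $v\in U_0$, the number $vG_w\varphi$ is the same for all words of length $\ell$. This is trivial for $\ell=0$. Suppose it holds for $\ell$. Since $vG_x\in U_0$, the number $c_x=vG_xG_w\varphi$ is the same for all $w$ of length $\ell$. It therefore equals $vG_xP_\theta^\ell\varphi$ for every $\theta$.

By Equation 25, for every $\theta$, the value $p(x)c_x+p(\bar x)c_{\bar x}$ is the same for all pairs. Given a pair $e(x)$, choose another pair, which exists since $N\ge3$. Vary the skill of a player who belongs only to the first. This shows that $c_x=c_{\bar x}$, and so all the $c_x$ are equal. The induction is complete.

It follows that $\sigma_0P_\theta^\ell\varphi=\sigma_0P_0^\ell\varphi=\sigma_0\varphi$. Letting $\ell\to\infty$ gives $\sigma_\theta\varphi=\sigma_0\varphi$, so $\xi_\theta=\xi_0$. ∎

### A.7 | Proof of Theorem 7

Give the state with urnings $r$ and set of token holders $A$ the weight $\mu(r)\prod_{k\in A}\rho_k$.

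Step 1 leaves $r$ unchanged, so a move and its reverse share the factor $p_X(e\mid r)$. Detailed balance then follows from $\rho_j\,p(i,j)=\rho_i\,p(j,i)$. Detailed balance for step 2 reads $\mu(r)\rho_k\,a_x(r)=\mu(r^x)\rho_l\,a_{\bar x}(r^x)$, which is Equation 4 multiplied by $\rho_k+\rho_l$. So both steps preserve the normalised weight, whose first marginal is $\mu$.

Each step leaves any state unchanged with positive probability. The chain is therefore aperiodic, and it can make any single move of either step. Under the connectivity assumption, step 1 can arrange the tokens in any way at any fixed $r$. After placing a token at $k$ and none at $l$, step 2 can make the move $r\to r^{(k,l)}$ whenever $r^{(k,l)}\in S$. These moves connect $S$, so the chain is irreducible. ∎
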